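# Spurious Effects in Policy-Blind Groups with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts of randomized experiments often form groups from scores fitted to the pooled outcomes, without using the policy assignment. I determine what a causal forest grown on such in-sample scores estimates. The covariates are Gaussian, of any dimension, and act through a fixed number of indices. The scores may come from any rule that uses only sample covariances. I show that they are distributed exactly as a random linear image of fixed-dimensional independent data that include each subject's own outcome. If this map has a nondegenerate limit and the leaves are small but well populated, the forest has an explicit limit.

For one outcome that is linear in the covariates and shifted by a constant effect, log-concave noise prevents the estimated sign from varying across groups. Every other noise allows it when the effect is small and the overfitting strong. I find the asymptotically sharp worst-case share of subjects concerned, for small effects and weak overfitting. In a one-factor design with many more covariates than subjects, two partial least squares components can reverse the sign in every group even with Gaussian noise. I give the exact parameter region where this happens.

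## 1 Introduction

Policymakers want to know who gains from a program, and experiments often record too many characteristics to examine one at a time. A common response is to compress them into a few scores that predict the outcome and to compare treated and control subjects with similar scores. Scores fitted on the control arm alone are known to bias this comparison (Abadie et al., 2018). The advice for clinical trials is to fit them on both arms, blind to assignment (Kent et al., 2020).

Nareklishvili (2023) builds her multivariate causal forest on scores of this kind. Her Algorithm 1 first runs partial least squares (PLS) of the outcomes on the characteristics in the full sample. It then splits the sample and grows an honest forest on the components. The first step never reads the policy indicator. If the policy affects nobody, the components are independent of assignment, and her group unconfoundedness assumption holds.

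I ask what the procedure estimates when the policy does have an effect. The outcomes then carry information on assignment, and the scores inherit it. In particular, can blind groups display harm from a policy that helps everyone equally?

My first contribution is an exact reduction. Suppose that the covariates are Gaussian and act through a fixed number of indices. For every rule based on sample covariances, a subject's score behaves as a linear function of her indices, her own outcome and fresh Gaussian noise. When the coefficients have a nondegenerate limit, this gives the limit of the treated-control contrast in all well-populated leaves in a bounded region, however they were selected.

My second contribution describes that limit for one outcome that is linear in the covariates and has no true heterogeneity. It is a constant $k$ times a function of the outcome distribution, which is proportional to the slope of the log odds of treatment along the score. For a constant shift, whether this function can change sign is governed by log-concavity of the noise. If $\delta$ is the signal-to-noise ratio with which the outcome noise leaks into the score, the worst-case share of subjects with a changed sign is asymptotic to $\delta/(2\sqrt{\pi\log(1/\delta)})$, for small effects and small $\delta$.

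My third contribution concerns the sign of $k$ for PLS in a one-factor design. It is positive with one component, and with any fixed number of components when the covariates are isotropic. With two components it can be negative exactly when the factor variance exceeds $1/(\sqrt\rho(1-\sqrt\rho))$, where $\rho$ is the share of outcome variance due to the factor. I also show, in a Gaussian example, that grouping two outcomes jointly transfers an effect from one to the other. A trace correction removes the leakage.

The leakage of PLS is of the order of the number of covariates divided by the sample size. That ratio is about 0.001 in Nareklishvili's application, so my results give no reason to doubt it. They concern the high-dimensional use for which such methods are recommended.

## 2 Related Literature

The closest work is Abadie et al. (2018). They document the overfitting bias of scores fitted on controls and propose leave-one-out and split-sample remedies. Burke et al. (2014) find by simulation that fitting on the whole trial largely avoids this bias, and Kent et al. (2020) recommend that practice. I know of no earlier limit theory for subgroup effects on pooled in-sample scores of high dimension. The underlying danger, conditioning on a variable affected by treatment, is described by Rosenbaum (1984).

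Wager and Athey (2018) analyze honest forests on independent observations, which in-sample scores are not. Cattaneo et al. (2025) show that causal trees can be inaccurate because they create very small leaves. The bias studied here persists in large leaves.

Several tools are borrowed. Rotating data while fixing their cross-products is the idea behind rotation tests (Langsrud, 2005). Representations of fitted values through the own outcome and Gaussian noise are familiar for high-dimensional M-estimators (Sur and Candès, 2019; Bellec, 2022). Uniform control of all leaves follows the approach of Wager and Walther (2015). I use Tweedie's formula as presented by Efron (2011).

Helland (1988) identifies the PLS components with a Krylov sequence. Butler and Denham (2000) show that PLS shrinkage factors can exceed one, Krämer and Sugiyama (2011) study its degrees of freedom, and Lu et al. (2026) study Krylov regression in high dimensions. The sign reversal of Section 6 occurs when the shrinkage factors exceed one on average over all $N$ directions of the sample space.

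## 3 Problem Formulation

An experiment has $N$ independent subjects. Subject $i$ has covariates $X_i\in\mathbb R^D$, a policy indicator $P_i\in\{0,1\}$ and outcomes $Y_i=Y_i(P_i)\in\mathbb R^M$. The dimension $D$ may depend on $N$ in any way. Bold letters denote stacked and centered data, and $K=\mathbf X\mathbf X'/N$.

The analyst computes scores $Z_i\in\mathbb R^G$, where $M$ and $G$ are fixed. For a box $\ell\subset\mathbb R^G$ and an index set $S$, let $\hat\theta(\ell,S)$ be the treated mean minus the control mean among subjects $i\in S$ with $Z_i\in\ell$. A tree reports $\hat\theta(\ell,S)$ for the leaf containing a point $z$, with $S$ its estimation sample. A forest averages these reports.

A simple case shows the concern. With one outcome, the first PLS component is proportional to $K\mathbf Y$. Its $i$-th entry contains the term $K_{ii}Y_i$, which is about $(D/N)Y_i$ for standardized covariates. A treated and a control subject with equal scores have therefore been partly matched on their outcomes. Splitting the sample afterwards does not undo the matching.

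## 4 Asymptotic Properties

### 4.1 Assumptions

**Assumption 4.1 (design).** $X\sim\mathcal N(0,\Sigma)$. The policy $P$ is Bernoulli with mean $p\in(0,1)$ and independent of $(X,Y(0),Y(1))$. There is an index $U=B'X\sim\mathcal N(0,I_J)$, with $J\ge0$ fixed, such that $(Y(0),Y(1))$ is independent of $X$ given $U$. The law of $(U,P,Y(0),Y(1))$ does not depend on $N$. The outcome has mean zero and all moments, and $(U,Y)$ has a nonsingular covariance matrix.

Gaussian covariates are a special case of the elliptical ones assumed by Nareklishvili (2023). The dependence of the outcomes on $U$ may be nonlinear.

**Assumption 4.2 (blind scores).** $\mathbf Z=[\mathbf X,\mathbf Y]\hat W$, where $\hat W$ is a measurable function of the sample covariance matrix of $(X,Y)$.

This covers PLS, principal components, and ridge or lasso fitted values with a given penalty.

Regress $Z_i$ on $(1,U_i,Y_i)$ by least squares. Let $\hat A$ and $\hat H$ be the coefficient matrices on $U$ and $Y$, and let $\hat\Gamma$ be the residual covariance matrix. I call $\hat H$ the *leakage*.

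**Assumption 4.3 (stability).** $(\hat A,\hat H,\hat\Gamma)$ converges in probability to a constant $(A,H,\Gamma)$, with $\Gamma$ positive definite.

Section 6 verifies this assumption for PLS in a one-factor design.

### 4.2 Reduction and Consistency

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold, with $N\ge1+J+M+G$. Let $\xi_1,\dots,\xi_N$ be independent $\mathcal N(0,I_G)$ vectors, independent of the sample. There are random coefficients, which may depend on the sample and on the $\xi_i$, such that replacing every $Z_i$ by*

$$Z_i^*=a_N+A_NU_i+H_NY_i+C_N\xi_i$$

*leaves the joint law of $(U_i,P_i,Y_i,Z_i)_{i\le N}$ unchanged. Under Assumption 4.3, $(a_N,A_N,H_N,C_N)\to(0,A,H,\Gamma^{1/2})$ in probability.*

*Proof.* See Appendix A.0.1. □

The theorem suggests the surrogate score

$$Z^\dagger=AU+HY+\Gamma^{1/2}\xi,$$

where $\xi\sim\mathcal N(0,I_G)$ is independent of everything else. Define

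$$\theta^\dagger(z)=\mathbb E(Y\mid Z^\dagger=z,P=1)-\mathbb E(Y\mid Z^\dagger=z,P=0).$$

Define $\theta^\dagger(\ell)$ in the same way, conditioning on $Z^\dagger\in\ell$.

**Theorem 4.2.** *Let Assumptions 4.1–4.3 hold. Fix $b,\gamma>0$ and a compact set $\mathcal Z$. Let $S_1,\dots,S_T$, with $T\le N^b$, be index sets chosen independently of the data. Call $(\ell,S_j)$ admissible if $\ell\subset\mathcal Z$ and $\ell$ contains at least $N^\gamma$ subjects of each arm from $S_j$. Then*

$$\sup_{(\ell,S_j)\text{ admissible}}\|\hat\theta(\ell,S_j)-\theta^\dagger(\ell)\|\xrightarrow{p}0 .$$

*If the leaves containing $z$ are admissible and their largest diameter tends to zero in probability, the forest at $z$ converges in probability to $\theta^\dagger(z)$.*

*Proof.* See Appendix A.0.2. □

The splitting rule is unrestricted, and honest and dishonest trees have the same limit. Leaves of bounded size are not covered.

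If $H=0$, then $\theta^\dagger(z)=\mathbb E(Y(1)-Y(0)\mid Z^\dagger=z)$ is a true group average policy effect. I now turn to $H\ne0$.

## 5 Spurious Group Average Policy Effects

To isolate the artifact, I consider a population without heterogeneity.

**Assumption 5.1 (homogeneous effects).** $Y(a)=\beta U+R(a)$ for $a=0,1$, where $(R(0),R(1))$ is independent of $U$.

The true conditional effect is then $\tau=\mathbb E(R(1)-R(0))$ at every value of $X$. Put $R=R(P)$ and

$$\Omega=(A+H\beta)(A+H\beta)'+\Gamma,\qquad \chi=\beta(A+H\beta)',\qquad k=I_M-\chi\Omega^{-1}H .$$

When $M=1$ and $H\neq0$, also put

$$v=(H'\Omega^{-1}H)^{-1},\qquad \zeta=\zeta(z)=vH'\Omega^{-1}z .$$

Then $\zeta(Z^\dagger)$ equals $R$ plus independent $\mathcal N(0,v)$ noise. A small $v$ means strong overfitting. Let $\eta$ denote an independent standard normal variable.

**Theorem 5.1.** *Under Assumptions 4.1–4.3 and 5.1,*

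$$\theta^\dagger(z)=k\{\mathbb E(R\mid Z^\dagger=z,P=1)-\mathbb E(R\mid Z^\dagger=z,P=0)\}.\tag{1}$$

*If $M=1$ and $H\ne0$, and $f_a$ is the density of $R(a)+\sqrt v\,\eta$, then*

$$\theta^\dagger(z)=k\,v\,\frac{d}{d\zeta}\log\frac{f_1(\zeta)}{f_0(\zeta)} .\tag{2}$$

*Proof.* See Appendix A.0.3. □

Up to an additive constant, $\log(f_1/f_0)$ is the log odds of treatment given the score. The forest thus reports a multiple of the slope of the imbalance created by the first step.

For example, let the policy change only the variance, with $R(a)\sim\mathcal N(0,\sigma_a^2)$. Then

$$\theta^\dagger(z)=k\Big(\frac{\sigma_1^2}{\sigma_1^2+v}-\frac{\sigma_0^2}{\sigma_0^2+v}\Big)\zeta .$$

If $k\ne0$, half of the population appears to gain and half to lose.

Next let the policy shift every subject by the same amount, so that $R(a)=\varepsilon+a\tau$ with $\tau\neq0$. Define

$$w(u)=\operatorname{Var}(\varepsilon\mid\varepsilon+\sqrt v\,\eta=u)/v .$$

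**Corollary 5.1.** *In this case (2) becomes*

$$\theta^\dagger(z)=k\Big(\tau-\int_{\zeta-\tau}^{\zeta}w(u)\,du\Big).\tag{3}$$

*(a) If $\varepsilon$ is Gaussian, then $\theta^\dagger\equiv k\tau v/(v+\operatorname{Var}\varepsilon)$. If $\varepsilon$ is bounded and not constant, and $k\ne0$, then $\theta^\dagger$ is not constant.*

*(b) If the law of $\varepsilon$ is log-concave, then $\theta^\dagger(z)$ lies between $0$ and $k\tau$ for every $z$.*

*(c) Otherwise there is $v^*>0$ with the following property. For each $v<v^*$ and all sufficiently small $|\tau|$, the bracket in (3) has the sign of $-\tau$ on an interval of values of $\zeta$.*

*Proof.* See Appendix A.0.3. □

**Example: rare long spells.** Up to a constant, let $\varepsilon$ equal $L$ with probability $q$ and zero otherwise. For $\tau>0$, the minimum of the bracket in (3) is $\tau-L\tanh(L\tau/4v)$.

Take one PLS component of isotropic covariates that are unrelated to the outcome, with $D/N\to c$. Appendix A.0.6 gives $k=1$ and $v=\operatorname{Var}(Y)/c$. As $\tau\to0$,

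$$\min_z\theta^\dagger(z)/\tau\to1-\frac{c}{4q(1-q)} .$$

With $q=0.01$ and $c=0.2$, some subjects appear to be harmed by four times the amount that everyone gains.

How many subjects can be affected in this way? For fixed $v$, the share for whom the bracket in (3) has the wrong sign tends, as $\tau\to0$, to

$$s(\varepsilon,v)=\Pr\{w(\varepsilon+\sqrt v\,\eta)>1\}.$$

**Theorem 5.2.** *Let $\delta=\operatorname{Var}(\varepsilon)/v$. Then $s(\varepsilon,v)\le\delta/(1+\delta)$. Moreover, as $\delta\to0$,*

$$\sup_{\varepsilon:\ \operatorname{Var}\varepsilon=\delta v}s(\varepsilon,v)=(1+o(1))\,\frac{\delta}{2\sqrt{\pi\log(1/\delta)}} .$$

*Two-point distributions attain this rate and constant.*

*Proof.* See Appendix A.0.4. □

Thus, when $k>0$ and the effect is a small constant shift, weakly overfitted blind scores give the wrong sign to few subjects, whatever the noise. It remains to examine $k$.

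## 6 Partial Least Squares

Let $\Pi_j$ be the projection on the first $j$ PLS components. The next component is proportional to $(I-\Pi_j)K(I-\Pi_j)\mathbf Yq$ for some $q\in\mathbb R^M$. By induction, each of the first $G$ components is a linear combination of the columns of $K\mathbf Y,\dots,K^G\mathbf Y$. The leakage of these blocks has a simple form for every $\Sigma$.

**Lemma 6.1.** *Let Assumption 4.1 hold and $\|K\|=O_p(1)$. For each fixed $j$, the leakage of $K^j\mathbf Y$ is $(\operatorname{tr}K^j/N)I_M+o_p(1)$.*

*Proof.* See Appendix A.0.5. □

### 6.1 The Sign of the Estimated Effect

For $M=1$, the components are the Gram–Schmidt vectors of $K\mathbf Y,\dots,K^G\mathbf Y$ (Helland, 1988). I scale each to unit variance, with a positive coefficient on its highest power of $K$. The residual of $\mathbf Y$ on the components is $\hat r(K)\mathbf Y$, where $\hat r$ is a polynomial of degree at most $G$ with $\hat r(0)=1$.

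**Assumption 6.1 (one factor).** $M=J=1$ and $X=(\sqrt t\,U,X^\circ)$, where $t>0$ and $X^\circ\sim\mathcal N(0,I_{D-1})$ is independent of $U$. Further, $D/N\to c\in(0,\infty)$, $\operatorname{Var}Y=1$ and $\operatorname{Cov}(Y,U)=\sqrt\rho$ with $0\le\rho<1$.

Since PLS is unaffected by rotations of $X$, the case $t=1$ covers isotropic covariates with any direction of signal.

**Theorem 6.1.** *Under Assumptions 4.1 and 6.1, the first $G$ components satisfy Assumption 4.3 with $H\ne0$, and $\operatorname{tr}\hat r(K)/N$ converges in probability to a constant $\kappa$. Under Assumption 5.1,*

$$\kappa=\frac{k\,v}{v+1-\rho},$$

*so $k$ has the sign of $\kappa$. Moreover:*

*(a) $\kappa>0$ if $G=1$, and $\kappa>0$ for every $G$ if $t=1$.*

*(b) If $G=2$, then $\kappa$ has the sign of*

$$Q=c^2\{1+2\rho t-\rho(1-\rho)t^2\}+2c\rho t^2+\rho t^2\{\rho+(1-\rho)(t-1)^2\}.$$

*In particular, $\kappa<0$ for some $c$ if and only if $\rho>0$ and*

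$$t>\frac1{\sqrt\rho\,(1-\sqrt\rho)} .\tag{4}$$

*In that case $\kappa<0$ for all sufficiently large $c$.*

*Proof.* See Appendix A.0.6. □

Suppose that $Q<0$, the noise is Gaussian and the policy raises every outcome by $\tau>0$. By Theorem 4.2 and Corollary 5.1(a), a forest on the first two components, with admissible and shrinking leaves, converges to a negative constant at every point. This happens in a randomized experiment with a linear Gaussian outcome and honest trees.

Condition (4) requires $t>4$, so the reversal needs a strong factor that drives the outcome. That is the setting for which PLS is usually chosen. The reversed effect can be small: $\rho=1/4$, $t=8$ and $c=20$ give $Q=-1568$ and $\kappa\approx-0.004$. In that example the forest erases the whole benefit and overshoots slightly. The analyst can check for this, since $\operatorname{tr}\hat r(K)/N$ is computable from the data.

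### 6.2 Two Outcomes

Grouping the outcomes jointly opens another channel, which operates at every positive ratio $D/N$.

**Proposition 6.1.** *Let Assumption 4.1 hold with $J=0$, $\Sigma=I_D$ and $D/N\to c>0$. Let $Y=\tau P+\varepsilon\in\mathbb R^2$ with Gaussian $\varepsilon$ and $\tau=(\tau_1,0)'$. Suppose that the outcomes have unit variances and positive correlation. With the first joint PLS component as the score, Assumption 4.3 holds and*

$$\theta_2^\dagger(z)\equiv-\omega\tau_1\quad\text{for some}\quad\omega\ge\frac{c}{2(1+c)} .$$

*With the first component fitted to the second outcome alone, $\theta_2^\dagger\equiv0$.*

*Proof.* See Appendix A.0.7. □

An outcome that the policy does not affect therefore shows an effect in every jointly formed group.

### 6.3 Removing the Leakage

Lemma 6.1 suggests a correction that needs no refitting. In each component, replace

$$K^j\mathbf Y\quad\text{by}\quad\Big(K^j-\frac{\operatorname{tr}K^j}{N}I\Big)\mathbf Y .$$

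This is in the spirit of approximate leave-one-out corrections (Rad and Maleki, 2020).

The corrected scores satisfy Assumption 4.2. Subtracting a linear function of $Y_i$ changes neither $\hat A$ nor $\hat\Gamma$. Suppose that Assumption 4.1 holds, the original scores satisfy Assumption 4.3, and both $\|K\|$ and the coefficients that combine the blocks are $O_p(1)$. Then Lemma 6.1 shows that the corrected scores satisfy Assumption 4.3 with $H=0$. By Theorem 4.2, the forest estimates a true group average policy effect.

This conclusion does not use Assumption 5.1, so effects may be heterogeneous. Appendix A.0.6 verifies the conditions under Assumption 6.1.

## 7 Conclusion

Forming groups without looking at the policy protects the analyst when the policy does nothing. When it has an effect, each subject's outcome leaks into her score. For Gaussian covariates and stable covariance-based scores, I compute the resulting limit of the forest. It can show heterogeneity where there is none, move an effect between outcomes, and reverse the sign for a few subjects or for all of them.

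Two extensions remain open. The reduction uses Gaussian covariates in an essential way, and I have not proved a version for other designs. The consistency result requires growing leaves, whereas Nareklishvili (2023) keeps their size bounded.

## A Proofs

### A.0.1 Theorem 4.1

*Proof.* Write $X=\Sigma BU+X^\perp$. The Gaussian vector $X^\perp$ is independent of $U$. By Assumption 4.1, it is therefore independent of $(U,P,Y)$.

Let $V$ be the matrix with rows $(1,U_i',Y_i')$, and condition on $V$ and all the $P_i$. Let $O$ be an orthogonal $N\times N$ matrix that fixes every column of $V$. The stacked $X_i^\perp$ have independent, identically distributed centered Gaussian rows, so $O\mathbf X$ has the same conditional law as $\mathbf X$.

Replacing $\mathbf X$ by $O\mathbf X$ turns $[\mathbf X,\mathbf Y]$ into $O[\mathbf X,\mathbf Y]$. This preserves the sample covariances, and hence $\hat W$, and it turns $\mathbf Z$ into $O\mathbf Z$. The conditional law of $\mathbf Z$ is thus invariant under every such $O$.

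Write

$$\mathbf Z=V\hat B+\sqrt N\,Q_0\hat\Gamma^{1/2},$$

where $\hat B$ holds the least squares coefficients and $Q_0$ has $G$ orthonormal columns orthogonal to $V$. Apply an independent, uniformly distributed $O$ from the group above. Then $OQ_0$ is a uniform frame in the orthogonal complement of $V$, conditionally independent of $(\hat B,\hat\Gamma)$.

Let $\xi$ be the matrix with rows $\xi_i'$, and put $\tilde\xi=\xi-V(V'V)^+V'\xi$. Then $\tilde\xi(\tilde\xi'\tilde\xi)^{-1/2}$ is also such a frame. Hence $\mathbf Z$ has the conditional law of

$$V\{\hat B-(V'V)^+V'\xi\,C_N'\}+\xi C_N',\qquad C_N'=(\tilde\xi'\tilde\xi/N)^{-1/2}\hat\Gamma^{1/2}.$$

This is the required form.

By the law of large numbers, $(V'V)^+V'\xi\to0$ and $\tilde\xi'\tilde\xi/N\to I_G$. The intercept in $\hat B$ tends to zero because $\mathbf Z$ is centered and $U$ and $Y$ have mean zero. Assumption 4.3 gives the remaining limits. □

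### A.0.2 Theorem 4.2

*Proof.* The supremum depends only on $(Z_i,P_i,Y_i)_{i\le N}$ and the index sets, so I may replace $Z_i$ by $Z_i^*$. The vectors $(U_i,P_i,Y_i,\xi_i)$ are independent and identically distributed, and their dimension is fixed.

I use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Take $n$ independent observations and a class of sets with shatter function $\mathbb S$. Let $n_C$ be the number of observations in $C$, and let $\mu_C$ be its expectation. With probability at least $1-\alpha$, every set $C$ in the class satisfies

$$|n_C-\mu_C|\le2\sqrt{\Lambda\max(n_C,\mu_C)},\qquad\Lambda=\log\mathbb S(2n)+\log(8/\alpha).$$

Apply this on each $S_j$, with $\alpha=N^{-b-1}$, to the sets

$$C_0=\{P=a,\ a_0+A_0U+H_0Y+C_1\xi\in\ell\}\quad\text{and}\quad C_0\cap\{Y_m>y\}.$$

Here the coefficients, the box, $a$, $m$ and $y$ are all arbitrary. These sets are intersections of boundedly many half-spaces, so $\Lambda=O(\log N)$. With probability at least $1-1/N$, the inequality holds for every $j$. It then holds in particular at the random coefficients of $Z^*$.

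If $n_{C_0}\ge N^\gamma$, it follows that $\mu_{C_0}/n_{C_0}=1+O(\sqrt{\Lambda/N^\gamma})$. The empirical and population distribution functions of $Y_m$ given $C_0$ then differ uniformly by $O(\sqrt{\Lambda/N^\gamma})$. Integrating, the means of $Y_m$ clipped at $\pm N^{\gamma/4}$ differ by $o(1)$.

Since $Y$ has all moments, no observation is clipped, with probability tending to one. Since $\Pr(C_0)\ge1/N$, clipping changes the population conditional mean by at most $N\,\mathbb E(|Y_m|;|Y_m|>N^{\gamma/4})=o(1)$.

It remains to replace the coefficients by their limits. For coefficients near $(0,A,H,\Gamma^{1/2})$, let $\varphi$ be the Gaussian density of the score at $z$ given $(U,Y)$. The population conditional mean is

$$\int_\ell\mathbb E(Y\varphi\mid P=a)\,dz\Big/\int_\ell\mathbb E(\varphi\mid P=a)\,dz .$$

By dominated convergence, both integrands are jointly continuous in $z$ and the coefficients, and the second is positive. Compactness of $\mathcal Z$ makes the ratio continuous in the coefficients, uniformly over boxes $\ell\subset\mathcal Z$ of positive volume. This proves the first claim.

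The same continuity gives $\theta^\dagger(\ell)\to\theta^\dagger(z)$ as $\ell$ shrinks to $z$, which proves the second. □

### A.0.3 Theorem 5.1 and Corollary 5.1

*Proof.* Write $Z^\dagger=HR+\Xi$, where $\Xi=(A+H\beta)U+\Gamma^{1/2}\xi$. Then $\Xi\sim\mathcal N(0,\Omega)$ is independent of $(R,P)$, and $\operatorname{Cov}(\beta U,\Xi)=\chi$. The Gaussian vector $e_0=\beta U-\chi\Omega^{-1}\Xi$ is centered and independent of $(\Xi,R,P)$. Moreover,

$$Y=\chi\Omega^{-1}Z^\dagger+kR+e_0 .\tag{5}$$

Taking conditional means in the two arms gives (1).

For $M=1$, the likelihood of $Z^\dagger=z$ given $R=y$ is proportional in $y$ to $\exp\{(y\zeta-y^2/2)/v\}$. This is the likelihood of $y+\sqrt v\,\eta=\zeta$. Differentiating $f_a$ under the integral gives Tweedie's formula,

$$\mathbb E(R\mid Z^\dagger=z,P=a)=\zeta+v(\log f_a)'(\zeta),$$

and (2) follows.

For the corollary, let $m(u)=\mathbb E(\varepsilon\mid\varepsilon+\sqrt v\,\eta=u)$. Differentiating once more gives

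$$m'=w=1+v(\log f_0)''.$$

The two conditional means in (1) are $\tau+m(\zeta-\tau)$ and $m(\zeta)$. This proves (3).

(a) For Gaussian noise, $w\equiv\operatorname{Var}\varepsilon/(v+\operatorname{Var}\varepsilon)$. For bounded nonconstant noise, $m$ is bounded and strictly increasing. Then $m(\zeta)-m(\zeta-\tau)$ is nonzero and tends to zero as $\zeta\to\infty$, so it is not constant.

(b) Convolution preserves log-concavity (Prékopa, 1973). Hence $f_0$ is log-concave and $0\le w\le1$.

(c) Suppose that $w\le1$ everywhere along a sequence $v\to0$. The law of $\varepsilon$ is then a weak limit of log-concave laws, so it is log-concave (Borell, 1974). Thus, for any other law and every small enough $v$, the continuous function $w$ exceeds one on an interval. The claim follows from (3). □

In the two-point example, $m$ is $L$ times a logistic function of $Lu/v$, up to translations. Its largest increment over an interval of length $\tau$ is $L\tanh(L\tau/4v)$.

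The function $w$ is real analytic and not identically one, so $\{w=1\}$ is a null set. Dominated convergence in (3) then identifies $s(\varepsilon,v)$ as the limiting share.

### A.0.4 Theorem 5.2

*Proof.* Rescale and translate so that $v=1$, $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon^2=\delta$. The mean of $w(\varepsilon+\eta)$ is the error of the best predictor of $\varepsilon$ from $\varepsilon+\eta$. This is at most the error $\delta/(1+\delta)$ of the best linear predictor. Markov's inequality gives the first claim.

Let $\phi$ be the standard normal density and $y=\sqrt{2\log(1/\delta)}$. Then $\phi(y)=\delta\phi(0)$, and the second claim says that the supremum is asymptotic to $\delta\phi(0)/y$.

*Upper bound.* Let $\mathcal H=\{w>1\}$ and $\delta_+=\mathbb E(\varepsilon^2;\varepsilon>0)$. By Jensen's inequality,

$$f_0(u)=\phi(u)\,\mathbb Ee^{u\varepsilon-\varepsilon^2/2}\ge e^{-\delta/2}\phi(u).$$

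Also $w(u)f_0(u)\le\mathbb E\{\varepsilon^2\phi(u-\varepsilon)\}$. Every $u>0$ in $\mathcal H$ therefore satisfies

$$e^{-\delta/2}\phi(u)<\delta_+\phi(0)+\delta\phi(u).$$

For small $\delta$ this gives $\phi(u)\le(1+2\delta)\delta_+\phi(0)$, and in particular $u\ge(1-o(1))y$. Since $\int_u^\infty\phi\le\phi(u)/u$, the positive part of $\mathcal H$ has standard normal measure at most $(1+o(1))\delta_+\phi(0)/y$. The negative part is handled in the same way, with $\delta-\delta_+$. Adding the two,

$$\int_{\mathcal H}\phi\le(1+o(1))\,\delta\phi(0)/y .$$

I now pass from $\phi$ to $f_0$. Put $h=y^{3/4}$. Chebyshev's inequality gives $\Pr(|\varepsilon|>h)\le\delta/h^2=o(\delta/y)$. Also

$$\Pr(|\varepsilon|\le h,\ |\varepsilon+\eta|>2y)\le\Pr(|\eta|>2y-h)=o(\delta/y).$$

For $|u|\le2y$, the bound $e^x\le1+|x|e^{|x|}$ gives

$$\mathbb E\{\phi(u-\varepsilon);|\varepsilon|\le h\}\le\phi(u)\big(1+2ye^{2yh}\sqrt\delta\big)=(1+o(1))\phi(u),$$

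because $\sqrt\delta=e^{-y^2/4}$. All these bounds are uniform in the law of $\varepsilon$, and together they prove the upper bound.

*Lower bound.* Translation does not change $s$. Let $\varepsilon$ equal $y$ with probability $q<1/2$ and zero otherwise, where $q(1-q)y^2=\delta$. At $u=y+x/y$, the posterior odds of $\varepsilon=y$ are

$$\frac q{1-q}\,e^{yu-y^2/2}=(1+o(1))\,y^{-2}e^{x}.$$

Hence $w(u)\to e^x$, uniformly for bounded $x$. For fixed $0<x_1<x_2$, the set $\mathcal H$ eventually contains $[y+x_1/y,\ y+x_2/y]$. This interval has probability at least

$$(1+o(1))(e^{-x_1}-e^{-x_2})\,\phi(y)/y .$$

Let $x_1\to0$ and $x_2\to\infty$. □

### A.0.5 Lemma 6.1

*Proof.* Let $x$ be uniform on the unit sphere of an $n$-dimensional subspace with projection $\Pi$. For a fixed symmetric matrix $T$ and a fixed vector $b$, the standard moments of the sphere give

$$\mathbb E\,x'Tx=\frac{\operatorname{tr}\Pi T}{n},\qquad\operatorname{Var}(x'Tx)\le\frac{2\|T\|^2}{n},\qquad\mathbb E(x'Tb)^2\le\frac{\|T\|^2\|b\|^2}{n}.\tag{6}$$

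Let $\mathbf E$ be the residual of $\mathbf Y$ on $\mathbf U$. The leakage is the transpose of $(\mathbf E'\mathbf E)^{-1}\mathbf E'K^j\mathbf Y$.

Condition on all $(U_i,Y_i)$. As in Appendix A.0.1, the law of $K$ is invariant under conjugation by orthogonal matrices that fix the constant vector and $\mathbf U$. Conjugation does not change $\operatorname{tr}K^j$. I may therefore rotate $\mathbf E$ uniformly within the orthogonal complement of these vectors, independently of $K$. By (6) and polarization,

$$\mathbf E'K^j\mathbf E/N=(\operatorname{tr}K^j/N)\,\mathbf E'\mathbf E/N+o_p(1),\qquad\mathbf E'K^j\mathbf U/N=o_p(1).$$

Finally, $\mathbf Y-\mathbf E$ is $\mathbf U$ times an $O_p(1)$ matrix, and $\mathbf E'\mathbf E/N$ has a positive definite limit. □

### A.0.6 Theorem 6.1

*Proof.* Put $\sigma^2=1-\rho$ and $R=Y-\sqrt\rho\,U$. Then $R$ is uncorrelated with $U$ and has variance $\sigma^2$. Write $K=t\mathbf U\mathbf U'/N+W$, where $W=\mathbf X^\circ\mathbf X^{\circ\prime}/N$ is independent of $(\mathbf U,\mathbf R)$.

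The Marchenko–Pastur theorem and the standard norm bound (Bai and Silverstein, 2010) give $\|W\|=O_p(1)$ and

$$\operatorname{tr}W^j/N\xrightarrow{p}m_j=\int\lambda^j\,dF(\lambda).$$

The law $F$ has infinite compact support in $[0,\infty)$ and mean $c$. Its central moments of orders two, three and four are $c$, $c$ and $c+2c^2$. Since $K-W$ has rank one and bounded norm in probability, $\operatorname{tr}K^j/N\to m_j$ as well.

*The limit model.* By rotation invariance of $W$ and (6),

$$x_1'W^jx_2/N=m_j\,x_1'x_2/N+o_p(1)\qquad\text{for }x_1,x_2\in\{\mathbf U,\mathbf R\}.$$

Every normalized inner product among $\mathbf U$, $\mathbf R$ and the vectors $K^j\mathbf Y$ is a polynomial in these quantities. Each one therefore converges to the corresponding inner product in $L^2(F)\oplus L^2(F)$, under the identification

$$U=(1,0),\qquad R=(0,\sigma),\qquad Y=(\sqrt\rho,\sigma),\qquad K(f,g)=\Big(\lambda f+t\int f\,dF,\ \lambda g\Big).$$

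The second coordinate of $K^jY$ is $\sigma\lambda^j$. Hence $U,Y,KY,\dots,K^GY$ are linearly independent. The Gram–Schmidt coefficients and the regression coefficients therefore converge, and $\Gamma$ is positive definite. The leakage of $KY$ is $m_1=c$, so $H\ne0$. This verifies Assumption 4.3 and the conditions of Section 6.3.

The polynomial $\hat r$ converges to the polynomial $r$ that minimizes $\|r(K)Y\|^2$ subject to $r(0)=1$ and $\deg r\le G$. Thus $\kappa=\int r\,dF$.

*Relation to $k$.* Let $e$ be the residual of $Y$ from its linear projection on $Z^\dagger$. The second moments of $(U,Y,Z^\dagger)$ are those of the limit model, in which $e=r(K)Y$. Therefore $\operatorname{Cov}(e,R)=\sigma^2\kappa$.

Under Assumption 5.1, (5) shows that $e$ is $e_0$ plus $k$ times the projection residual of $R$. That residual has variance $(\sigma^{-2}+v^{-1})^{-1}$. Hence

$$\operatorname{Cov}(e,R)=\frac{k\sigma^2v}{v+\sigma^2},$$

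which gives the stated identity.

*One and two components.* Put $x=\lambda-c$. The vectors $Y$, $(K-c)Y$ and $\{(K-c)^2-c\}Y$ are

$$(\sqrt\rho,\ \sigma),\qquad(\sqrt\rho\,(x+t),\ \sigma x),\qquad(\sqrt\rho\,(x^2-c+tx+t^2),\ \sigma(x^2-c)).$$

Their Gram matrix is

$$\Psi=\begin{pmatrix}1&\rho t&\rho t^2\\ \rho t&c+\rho t^2&c+c\rho t+\rho t^3\\ \rho t^2&c+c\rho t+\rho t^3&c+c^2+2c\rho t+c\rho t^2+\rho t^4\end{pmatrix}.$$

Write $r=\alpha_0+\alpha_1x+\alpha_2(x^2-c)$. Then $\kappa=\alpha_0$. The constraint $r(0)=1$ reads $\alpha'l=1$, where $l=(1,-c,c^2-c)'$. The minimizer is

$$\alpha=\frac{\Psi^{-1}l}{l'\Psi^{-1}l}.$$

For $G=1$, use the leading $2\times2$ block. Then $\alpha_0$ has the sign of $c+\rho t^2+c\rho t$, which is positive. If also $\rho=0$, then $\beta=0$, and the score $KY$ has leakage $c$ and residual variance $c$. This gives $k=1$ and $v=1/c$, as used in the example of Section 5.

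For $G=2$, the cofactors of the first row of $\Psi$ are

$$\Psi^{00}=c\{\rho\sigma^2t^3(t-2)+\rho t^2+c\rho(2-\rho)t^2+c^2\},$$

$$\Psi^{01}=-c\rho t\{(2\rho-1)t+1+c\},\qquad\Psi^{02}=c\rho t(1-\sigma^2t).$$

So $\alpha_0$ has the sign of

$$\Psi^{00}-c\,\Psi^{01}+(c^2-c)\Psi^{02}=cQ .$$

The last two terms of $Q$ are nonnegative. Thus $Q<0$ for some $c$ exactly when the coefficient of $c^2$ is negative, and then $Q<0$ for all large $c$. That coefficient equals one if $\rho=0$. For $\rho>0$, its positive root in $t$ is

$$\frac{\rho+\sqrt\rho}{\rho(1-\rho)}=\frac1{\sqrt\rho\,(1-\sqrt\rho)} .$$

This proves (b).

*Isotropic covariates.* Let $t=1$. Then $\mathbf U'K^j\mathbf U/N$ is a diagonal entry of $(\mathbf X'\mathbf X/N)^{j+1}$. By rotation invariance in $\mathbb R^D$ and (6), it converges to $m_{j+1}/c$. Consequently,

$$\|r(K)Y\|^2=\int r^2\,d\nu,\qquad d\nu=(\sigma^2+\rho\lambda/c)\,dF .$$

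The first-order conditions say that $\int r\,q\,\lambda\,d\nu=0$ for every polynomial $q$ of degree less than $G$. They have two consequences. First, $\int r\,d\nu=\int r^2\,d\nu$, because $r-1$ is divisible by $\lambda$. Second, $r$ is the orthogonal polynomial of degree $G$ for $\lambda\,d\nu$, so all its roots are positive.

If $\rho=0$, then $\kappa=\int r^2\,d\nu>0$. Otherwise put $d=c\sigma^2/\rho$. Since the roots are positive and $r(0)=1$, we have $r(-d)>1$. Taking $q=\{r(\lambda)-r(-d)\}/(\lambda+d)$ gives

$$\int\frac{r\lambda}{\lambda+d}\,d\nu=\frac1{r(-d)}\int\frac{r^2\lambda}{\lambda+d}\,d\nu<\int r^2\,d\nu .$$

Since $\sigma^2\,dF=\{1-\lambda/(\lambda+d)\}\,d\nu$,

$$\sigma^2\kappa=\int r^2\,d\nu-\int\frac{r\lambda}{\lambda+d}\,d\nu>0 .$$

This completes (a). □

### A.0.7 Proposition 6.1

*Proof.* Let $S$ and $S_\varepsilon$ be the covariance matrices of $Y$ and $\varepsilon$. The leading eigenvector of $S$ is $u=(1,1)'/\sqrt2$, with a simple eigenvalue $\lambda_1$.

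The first component is proportional to $K\mathbf Yq$, where $q$ is the leading eigenvector of $\mathbf Y'K\mathbf Y/N$. As in Appendix A.0.6, $\mathbf Y'K^j\mathbf Y/N\to m_jS$. Hence $q\to u$, once its sign is fixed. The score $K\mathbf Yq$ has limiting leakage $cu'$ and limiting residual variance $(m_2-m_1^2)\lambda_1=c\lambda_1$.

So Assumption 4.3 holds, and $Z^\dagger$ is proportional to $u'Y+\sqrt{\lambda_1/c}\;\xi$. Gaussian conditioning within each arm gives

$$\theta^\dagger=\tau-\frac{S_\varepsilon u\,u'\tau}{u'S_\varepsilon u+\lambda_1/c}.$$

The matrix $S-S_\varepsilon=p(1-p)\tau\tau'$ is positive semidefinite, and its second row is zero. Therefore $(S_\varepsilon u)_2=\lambda_1/\sqrt2$ and $u'S_\varepsilon u\le\lambda_1$. This yields

$$\omega=\frac{\lambda_1/2}{u'S_\varepsilon u+\lambda_1/c}\ge\frac{c}{2(1+c)} .$$

If the score is fitted to the second outcome alone, $Z^\dagger$ is proportional to $Y_2+\xi/\sqrt c$. Then $(Z^\dagger,Y_2)$ is independent of $P$, and $\theta_2^\dagger\equiv0$. □
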